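# A short proof of consistency for density estimates based on real and artificial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)$ have a density $f$, where $X$ is a random vector and $m$ is an unknown measurable function. Devroye, Felber and Kohler estimate $f$ by mixing two kernel estimates, one computed from observed values of $Y$ and one from values predicted by a regression estimate. They show that the mixture is $L_1$-consistent if the regression error is small compared with the bandwidth. We give a short, self-contained proof. Smoothing with the naive kernel is the same as rounding to a randomly shifted lattice, and after rounding only a union bound over finitely many binomial tails remains. One inequality covers real and artificial data, and weak and strong consistency. The original proof of strong consistency tacitly uses a mild growth condition on the number of artificial data. We show that the assertion is false whenever this condition fails.

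*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Density estimation, $L_1$-error, artificial data, randomized rounding, consistency.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with an arbitrary distribution $\mu$, and suppose that $Y=m(X)$ has a density $f$ for some measurable $m:\mathbb R^d\to\mathbb R$. Let $X_1,X_2,\dots$ be independent copies of $X$, independent also of $X$, and put $Y_i=m(X_i)$. The available data are

$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}\qquad\text{and}\qquad X_{n+1},\dots,X_{n+N}.$$

A regression estimate $m_n$ fitted to $\mathcal D_n$ provides $N$ artificial responses $m_n(X_{n+i})$. Devroye, Felber and Kohler (2012, Theorem 1) study convex combinations of the kernel estimates built from the real and the artificial responses. They prove consistency in the norm $\|g\|=\int_{\mathbb R}|g(y)|\,dy$ when $|m_n-m|$ is negligible relative to the bandwidth outside a set of small $\mu$-measure. Our aim is a simpler proof of this theorem.

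For the real data, the original proof quotes the universal consistency theorem of Devroye (1983). For the artificial data, it passes to a conditional expectation by the inequality of McDiarmid (1989), bounds the stochastic error through an $L_2$ variance computation, and treats the bias by a kernel of reduced width and Lebesgue's density theorem.

Later work shows that perturbing the data costs about the mean perturbation divided by the bandwidth. The closest results are the consistency theorem for perturbed data of Bott, Devroye and Kohler (2013) and the error bounds for surrogate models (cf., e.g., Bott, Felber and Kohler (2015), Felber, Kohler and Krzyżak (2015) or Theorem 1 in Kersting and Kohler (2020)). The shortest proof we can assemble from these ideas compares the artificial responses with the unobserved true ones and then invokes Devroye's theorem. But that theorem is the special case in which all weight is put on the real data, and it holds most of the difficulty. Its usual proof (cf., e.g., Devroye and Lugosi (2001)) brings back the variance computation, the passage from $L_2$ to $L_1$, and McDiarmid's inequality.

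The proof below needs none of these. Rounding a point $z$ to a uniformly shifted lattice of spacing $2h$ produces a uniform point of $[z-h,z+h]$. The naive kernel estimate is therefore *exactly* an average of empirical distributions of rounded data. This accounts for both sources of error:

- A real response and its artificial counterpart are usually rounded to the same point.
- A bounded interval contains only $O(1/h)=o(N)$ lattice points, so a union bound over all sets of these points is affordable.

Apart from basic measure theory, we use only the binomial tail bound and the continuity of translation in $L_1$. Devroye's theorem for the naive kernel is obtained along the way.

The ingredients are classical. Rounding with a random shift is known as dithering (cf. Schuchman (1964)). Shifted grids underlie the averaged shifted histogram of Scott (1985), and the probability that such a grid separates two points is used by Rahimi and Recht (2007). Devroye (1983) already reduced kernel estimation to a multinomial inequality, by approximation on a fine partition. What we add is the use of rounding to make this reduction exact and to absorb the regression error in the same step.

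Section 2 records the discrete inequality, and Section 3 states the consistency theorem. Section 4 shows that its almost sure part needs a growth condition on $N$ which the original statement omits. Section 5 contains a brief outlook, and the Appendix proves the theorem.

## 2 The discrete case

The following standard fact is a form of the Bretagnolle–Huber–Carol inequality (cf. van der Vaart and Wellner (1996), Proposition A.6.6).

**Lemma 1** *Let $V,V_1,\dots,V_N$ be independent and identically distributed real random variables, let $F\subset\mathbb R$ be finite, and put*

$$D=\max_{S\subseteq F}\Big(\mathbf P\{V\in S\}-\frac1N\sum_{i=1}^N 1_S(V_i)\Big).$$

*Then $\mathbf P\{D>\epsilon\}\le 2^{|F|}e^{-2N\epsilon^2}$ for every $\epsilon>0$.*

**Proof.** A binomial $(N,p)$ variable $M$ satisfies $\mathbf P\{p-M/N>\epsilon\}\le e^{-2N\epsilon^2}$ (Hoeffding (1963), Theorem 1). Sum this bound over the $2^{|F|}$ sets $S$. □

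## 3 The general model

Write $K_h=\frac1{2h}1_{[-h,h]}$ for the naive kernel with bandwidth $h$. Let $N=N(n)$ be positive integers and let $(h_n)$ and $(\widehat h_n)$ be sequences of positive numbers. Let $m_n(x)=m_n(x,\mathcal D_n)$ be any measurable regression estimate. Put

$$f_n(y)=\frac1n\sum_{i=1}^nK_{h_n}(y-Y_i),\qquad \widehat f_N(y)=\frac1N\sum_{i=1}^NK_{\widehat h_N}\big(y-m_n(X_{n+i})\big),$$

and

$$g_n=w_nf_n+(1-w_n)\widehat f_N,$$

where $w_n\in[0,1]$ may depend on all the data.

**Theorem 1** *Suppose that, as $n\to\infty$,*

$$N(n)\to\infty,\qquad \max(h_n,\widehat h_n)\to0,\qquad n\cdot\min(h_n,\widehat h_n)\to\infty.\tag{1}$$

*For $n\in\mathbb N$ and $\epsilon>0$ let $A_{n,\epsilon}\subseteq\mathbb R^d$ be a measurable set depending on $\mathcal D_n$, and put*

$$r_{n,\epsilon}=\frac{\sup_{x\in A_{n,\epsilon}}|m_n(x)-m(x)|}{\widehat h_N}.$$

*The following statements hold for every choice of the weights $w_n$.*

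**(i)** *If, for every $\epsilon>0$,*

$$\mathbf P\{\mu(A_{n,\epsilon}^c)>\epsilon\}\to0\qquad\text{and}\qquad r_{n,\epsilon}\to0\ \text{ in probability},\tag{2}$$

*then $\|g_n-f\|\to0$ in probability.*

**(ii)** *If, for every $\epsilon>0$,*

$$\limsup_{n\to\infty}\mu(A_{n,\epsilon}^c)\le\epsilon\qquad\text{and}\qquad r_{n,\epsilon}\to0\qquad\text{almost surely},\tag{3}$$

*and if*

$$\sum_{n=1}^\infty e^{-cN(n)}<\infty\qquad\text{for every }c>0,\tag{4}$$

*then $\|g_n-f\|\to0$ almost surely.*

**Proof.** See the Appendix.

**Remark 1.** This is Theorem 1 of Devroye, Felber and Kohler (2012), except that (4) is not stated there. (We refer throughout to the preprint of January 5, 2012.) Their proof needs (4) to deduce their (13) from their (14): McDiarmid's inequality gives bounds of the form $e^{-cN(n)}$, and these must be summed over $n$. Condition (4) holds as soon as $N(n)/\log n\to\infty$. By Theorem 2 below, part (ii) covers every sequence $N(n)$ for which the original assertion is true.

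**Remark 2.** Without (4), the original argument still shows that (1) and (3) imply $\mathbf E\{\|\widehat f_N-f\|\mid\mathcal D_n\}\to0$ almost surely. So does ours. Since $\|\widehat f_N-f\|\le2$, inequalities (9) and (10) of the Appendix bound this conditional expectation, for large $n$, by

$$2\mu(A^c_{n,\epsilon})+2r_{n,\epsilon}+8\epsilon+\frac4\epsilon e^{-N\epsilon^2},$$

whose upper limit is at most $10\epsilon$ almost surely.

## 4 The size of the artificial sample

The artificial data come from a window of indices that moves with $n$. If the windows are too short, infinitely many of them are atypical, as in the law of Erdős and Rényi (1970). This happens, for instance, for $N(n)=\lceil\log(n+1)\rceil$. The present section is not used in the proof of Theorem 1.

**Theorem 2** *Suppose that (1) holds and (4) fails. Let $X$ be uniform on $[0,1]$, and take $m_n(x)=m(x)=x$, $A_{n,\epsilon}=\mathbb R$ and $w_n=0$. Then (2) and (3) hold, but*

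$$\limsup_{n\to\infty}\|g_n-f\|>0\quad\text{almost surely}.$$

**Proof.** Conditions (2) and (3) are trivial here. Since (4) fails, there is $p\in(0,1)$ with $\sum_np^{2N(n)}=\infty$.

Because $N(n)\to\infty$, the windows $I_n=\{n+1,\dots,n+N(n)\}$ can be listed in order of nondecreasing length. Go through this list and keep each window that is disjoint from all those kept before. Denote the kept windows by $I_k$, $k\in J$. Every window meets a kept window of at most its own length, and $I_k$ meets at most $2\ell$ windows of a given length $\ell\ge N(k)$. Hence

$$\infty=\sum_np^{2N(n)}\le\sum_{k\in J}\ \sum_{\ell\ge N(k)}2\ell p^{2\ell}\le\Big(\sum_{\ell\ge1}2\ell p^\ell\Big)\sum_{k\in J}p^{N(k)},$$

and so $\sum_{k\in J}p^{N(k)}=\infty$.

The events $\{X_i\le p\text{ for all }i\in I_k\}$, $k\in J$, are independent and have probabilities $p^{N(k)}$. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. On the event with index $k$, the estimate $g_k$ vanishes to the right of $p+\widehat h_{N(k)}$. Thus $\limsup_n\|g_n-f\|\ge1-p$ almost surely. □

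## 5 An outlook

The rounding identity (6) below is tied to the naive kernel, which is the kernel of the original theorem. It is not tied to dimension one: coordinatewise rounding represents the uniform kernel on a cube in the same way. It may therefore also be useful for vector-valued $m$, a direction suggested by Devroye, Felber and Kohler (2012).

## 6 Appendix: Proof of Theorem 1

One inequality handles both $f_n$ and $\widehat f_N$.

**Lemma 2** *For every density $f$ and every $\epsilon>0$ there is $\delta>0$ with the following property. Let $(Y,Z)$ be any pair of real random variables such that $Y$ has density $f$, let $Z_1,\dots,Z_N$ be independent copies of $Z$, and put*

$$\widehat f(y)=\frac1N\sum_{i=1}^NK_h(y-Z_i),\qquad\Delta=\mathbf E\min\Big(1,\frac{|Y-Z|}{2h}\Big).$$

*If $h\le\delta$ and $Nh\ge1/\delta$, then*

$$\mathbf P\big\{\|\widehat f-f\|>2\Delta+8\epsilon\big\}\le\frac2\epsilon\,e^{-N\epsilon^2}.$$

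**Proof.** Choose $R>0$ with $\int_{|y|>R}f\le\epsilon$. By continuity of translation in $L_1$, there is $\delta\in(0,\epsilon^2/R]$ such that $\|f(\cdot-s)-f\|\le\epsilon$ for $|s|\le\delta$. The convolution $K_h*f$ is an average of such translates, so the assumptions on $h$ and $N$ give

$$\|K_h*f-f\|\le\epsilon\qquad\text{and}\qquad R/h\le N\epsilon^2.\tag{5}$$

*First step: rounding.* For $t\in[0,1]$ let $q_t(z)$ be the unique point of the lattice $L_t=2h(t+\mathbb Z)$ in $[z-h,z+h)$. If $t$ is uniform on $[0,1]$, then $q_t(z)$ is uniform on that interval. Thus, for every Borel set $B$,

$$\int_BK_h(y-z)\,dy=\int_0^11_B(q_t(z))\,dt.\tag{6}$$

Moreover, $q_t(y)=q_t(z)$ if and only if $q_t(y)\in[z-h,z+h)$. The set of $t$ with $q_t(y)\ne q_t(z)$ therefore has measure $\min(1,|y-z|/(2h))$, whence

$$\int_0^1\mathbf P\{q_t(Y)\ne q_t(Z)\}\,dt=\Delta.\tag{7}$$

Let $D_t\in[0,1]$ be the variable $D$ of Lemma 1 for $V=q_t(Z)$, $V_i=q_t(Z_i)$ and $F=L_t\cap[-R,R]$. For every realization of the sample and every Borel set $B\subseteq[-R,R]$,

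$$\begin{aligned}
\int_Bf&\le\epsilon+\int_0^1\mathbf P\{q_t(Y)\in B\}\,dt&&\text{by (5) and (6)}\\
&\le\epsilon+\Delta+\int_0^1\mathbf P\{q_t(Z)\in B\}\,dt&&\text{by (7)}\\
&\le\epsilon+\Delta+\int_0^1D_t\,dt+\int_B\widehat f&&\text{by (6), taking }S=B\cap L_t.
\end{aligned}$$

Take $B=\{f>\widehat f\}\cap[-R,R]$. As $f$ and $\widehat f$ are both densities,

$$\frac12\|\widehat f-f\|=\int(f-\widehat f)_+\le\epsilon+\int_B(f-\widehat f)\le2\epsilon+\Delta+\int_0^1D_t\,dt.\tag{8}$$

*Second step: counting.* By (5), the lattice $L_t$ has at most $R/h+1\le N\epsilon^2+1$ points in $[-R,R]$. For each $t$, Lemma 1 gives

$$\mathbf P\{D_t>\epsilon\}\le2^{N\epsilon^2+1}e^{-2N\epsilon^2}\le2e^{-N\epsilon^2}.$$

Let $W$ be the Lebesgue measure of $\{t\in[0,1]:D_t>\epsilon\}$. Then $\mathbf EW\le2e^{-N\epsilon^2}$, so $\mathbf P\{W>\epsilon\}\le(2/\epsilon)e^{-N\epsilon^2}$ by Markov's inequality. If $W\le\epsilon$, then $\int_0^1D_t\,dt\le\epsilon+W\le2\epsilon$, and (8) yields $\|\widehat f-f\|\le2\Delta+8\epsilon$. □

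**Proof of Theorem 1.** Since $\|g_n-f\|\le\|f_n-f\|+\|\widehat f_N-f\|$, we may treat the two estimates separately. Lemma 2 with $Z=Y$, sample size $n$ and bandwidth $h_n$ has $\Delta=0$. Together with (1) and the Borel–Cantelli lemma, it shows that $\|f_n-f\|\to0$ almost surely.

Now fix $\epsilon>0$ and apply Lemma 2 conditionally on $\mathcal D_n$, with $Z=m_n(X)$, $Z_i=m_n(X_{n+i})$ and $h=\widehat h_N$. The number $\delta$ depends only on $f$ and $\epsilon$. Hence, by (1), for all $n$ beyond a nonrandom index,

$$\mathbf P\big\{\|\widehat f_N-f\|>2\Delta_n+8\epsilon\ \big|\ \mathcal D_n\big\}\le\frac2\epsilon\,e^{-N\epsilon^2},\tag{9}$$

where

$$\Delta_n=\int\min\Big(1,\frac{|m_n(x)-m(x)|}{2\widehat h_N}\Big)\,\mu(dx)\le\mu(A_{n,\epsilon}^c)+r_{n,\epsilon}.\tag{10}$$

Taking expectations shows that (9) also holds unconditionally.

In case (i), (2) and (10) give $\mathbf P\{\Delta_n>2\epsilon\}\to0$, and so $\mathbf P\{\|\widehat f_N-f\|>12\epsilon\}\to0$.

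In case (ii), (3) and (10) give $\limsup_n\Delta_n\le\epsilon$ almost surely, and the bounds in (9) are summable by (4). The Borel–Cantelli lemma yields $\limsup_n\|\widehat f_N-f\|\le10\epsilon$ almost surely.

As $\epsilon>0$ was arbitrary, both assertions follow. □
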